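# Idiosyncratic unit roots in large dynamic matrix factor models: when does estimation in levels work?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quasi maximum likelihood estimation, in levels, of a dynamic matrix factor model in which an unknown set of idiosyncratic components have unit roots. Wherever these unit roots are, the loadings on the common trends are consistently estimated. The behaviour of the Kalman smoother depends instead on their position. If they can be covered by rows and columns whose shares add up to less than one, the smoother is consistent. For regular patterns it then attains, up to logarithms and in square panels, the rate conjectured for stationary idiosyncratic components. For regular patterns with no such cover, its mean squared error grows linearly with the sample size, even when almost all idiosyncratic components are stationary.

## 1 Introduction

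Macroeconomic data often come as a matrix of countries by indicators, and most entries of this matrix trend. Barigozzi and Trapin (2025), henceforth BT, describe such data by the dynamic matrix factor model (DMFM)

$$Y_t=S_t+E_t,\qquad S_t=RF_tC',\qquad t=1,\dots,T. \tag{1}$$

Here $Y_t$ is $p_1\times p_2$, the factor $F_t$ is $k_1\times k_2$, and the loading matrices $R$ and $C$ have rows $r_i'$ and $c_j'$.

BT apply the EM algorithm and the Kalman smoother to a quasi-likelihood that treats the idiosyncratic component of cell $(i,j)$ as white noise with variance $[H]_{ii}[K]_{jj}$. When the factors contain stochastic trends, they work in levels. They remark that this approach would be inconsistent if some idiosyncratic components had unit roots, and they suggest differencing and additional latent states for that case.

Let $\mathcal U$ be the set of cells with an idiosyncratic unit root. We ask how the estimator in levels depends on $\mathcal U$. The question is particular to this quasi-likelihood. It has $p_1+p_2$ variances for $p_1p_2$ series, so it can discount a row or a column, but not a single cell.

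Say that a set of rows $I$ and a set of columns $J$ form a *cover* if every $(i,j)\in\mathcal U$ has $i\in I$ or $j\in J$. Define

$$\alpha=\min\left\{\frac{|I|}{p_1}+\frac{|J|}{p_2}:\ (I,J)\text{ is a cover}\right\}\in[0,1]. \tag{2}$$

For $p_1$ and $p_2$ of the same order $p$, and ignoring logarithms, we prove three things.

- For every $\mathcal U$, the trend loadings are $\sqrt p$-consistent. This rate is sharp.
- If $\alpha$ is bounded away from one, the smoothed factors are consistent. For regular patterns, which include generic block patterns, their mean squared error is at most of order $1/p^2+1/(Tp)$. If all factors trend, the loadings outside the minimal cover are $T\sqrt p$-consistent.
- If the pattern is regular and $\alpha=1$, then in the model with one random walk factor the mean squared error is of exact order $T/p^2$ for $T\ge p$.

The position of the unit roots therefore matters more than their number. Suppose that the idiosyncratic components are stationary in one rectangle and have unit roots elsewhere, and let $T=p^3$. A rectangle made of 3% of the rows and 98% of the columns makes the smoother consistent. With 48% of the rows and 49% of the columns, there are eight times as many stationary cells, yet the error diverges.

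Section 2 reviews related work and Section 3 defines the estimator. Section 4 treats arbitrary patterns. Sections 5 and 6 treat the two sides of the threshold, and Section 7 concludes. Appendix A collects notation and standard tools, and Appendix B contains the proofs.

## 2 Related literature

The closest results are those of BT and of Chen, Giannerini, Goracci and Trapani (2025). Both estimate (1) in levels and require stationary idiosyncratic components. Idiosyncratic unit roots are usually handled by differencing, as in Bai and Ng (2004) and Barigozzi, Lippi and Luciani (2021) for vectors, and Li, Yan and Yao (2025) for matrices. Alternatively, the affected series are given latent states of their own (Barigozzi and Luciani, 2019). The estimator studied here uses no differencing, no additional states and no knowledge of $\mathcal U$.

Our work draws on two other strands. First, unit roots in vector panels produce spurious factors (Onatski and Wang, 2021), but spurious regressions average out when many units share a coefficient (Kao, 1999; Phillips and Moon, 1999). A row loading is shared by $p_2$ series, and this is the idea behind Proposition 1. The difficulty is that the estimated weights can differ by powers of $T$ and can concentrate on a few series.

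Second, fitting a product of variances is a matrix scaling problem (Sinkhorn and Knopp, 1967; Améndola et al., 2021). Landa, Zhang and Kluger (2022) use such scalings before principal components. Franks et al. (2021) and He et al. (2024) study Kronecker covariances when they are correctly specified. It is also known that scaling a matrix with widely separated entries approximates a linear program (Cominetti and San Martín, 1994). To our knowledge, this fact has not been connected with unit roots, and the threshold in (2) is new.

## 3 Estimation of the DMFM in levels

**The log-likelihood.** As in BT, the working model takes $H$ and $K$ diagonal and positive. It sets $\mathrm{vec}(F_t)=\Phi\,\mathrm{vec}(F_{t-1})+\eta_t$, with $\eta_t\sim\mathcal N(0,\Sigma)$, $\Sigma\succ0$ and $\mathrm{vec}(F_0)\sim\mathcal N(0,\mathbb I)$. The results hold whether or not $\Phi$ and $\Sigma$ are restricted to be Kronecker products. Let $\Omega$ be the implied covariance of the stacked factors $f$.

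Write $a_i=1/[H]_{ii}$ and $b_j=1/[K]_{jj}$. Call an array $S^*$ *admissible* if $S_t^*=R^*F_t^*C^{*\prime}$ with the dimensions in (1). Put

$$V_{ij}(S^*)=\frac1T\sum_t(y_{tij}-s^*_{tij})^2,\qquad \|S^*\|_{ab}^2=\frac1T\sum_{t,i,j}a_ib_js_{tij}^{*2},$$

$$Q(S^*;a,b)=\sum_{i,j}\{a_ib_jV_{ij}(S^*)-\log(a_ib_j)\}.$$

Up to a constant, $-2/T$ times the quasi log-likelihood is

$$\mathcal L(\theta)=\min_f\left\{Q(RFC';a,b)+\frac{f'\Omega^{-1}f}{T}\right\}+\frac1T\log\det(\mathbb I+\Omega M), \tag{3}$$

where $M=\mathbb I_T\otimes C'K^{-1}C\otimes R'H^{-1}R$. The minimizing $f$ is the Kalman smoother.

**The estimator.** A quasi maximum likelihood (QML) estimator is any $\widehat\theta$ with $\mathcal L(\widehat\theta)\le\inf\mathcal L+1$ at which the derivatives in $R,C,H,K$ vanish. Every global maximizer of the quasi-likelihood qualifies. Lemma 2 shows that a QML estimator exists with probability tending to one.

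From now on $a$ and $b$ denote the estimated weights, $\widehat F_t$ the smoother, and $\widehat S_t=\widehat R\widehat F_t\widehat C'$. We write

$$V_{ij}=V_{ij}(S),\qquad \widehat V_{ij}=V_{ij}(\widehat S),\qquad D_{ij}=\frac1T\sum_t(\widehat s_{tij}-s_{tij})^2.$$

**M-step.** Let $\pi_{ij}\ge0$ be the time average of the smoother variance of $s_{tij}$. By Fisher's identity, the first-order conditions are the fixed-point equations of BT's M-step. For $H$ and $K$ they give the first two relations in

$$\sum_ja_ib_j(\widehat V_{ij}+\pi_{ij})=p_2,\qquad \sum_ia_ib_j(\widehat V_{ij}+\pi_{ij})=p_1,\qquad \sum_{i,j}a_ib_j\pi_{ij}\le k_1k_2. \tag{4}$$

The third holds because the sum equals $T^{-1}\mathrm{tr}\{M(\Omega^{-1}+M)^{-1}\}$.

Each $\widehat r_i$ minimizes the expected weighted sum of squares of row $i$, which is a convex quadratic. Its normal equations, and a comparison with the value at zero, give

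$$\mathrm{span}\Big(\sum_tY_t\widehat K^{-1}\widehat C\widehat F_t'\Big)\subseteq\mathrm{span}(\widehat R),\qquad \frac{p_2}{a_i}=\sum_jb_j(\widehat V_{ij}+\pi_{ij})\le\sum_jb_jV_{ij}(0). \tag{5}$$

The same relations hold for columns.

**A comparison inequality.** Take any admissible $S^*$ and positive weights $a^*,b^*$. Choose the loadings of $S^*$ so that $M=\mathbb I$, and set $\Phi=0$ and $\Sigma=(1+\|S^*\|^2_{a^*b^*})\mathbb I$. Evaluating (3) at this point shows that

$$Q(\widehat S;a,b)\le Q(S^*;a^*,b^*)+2+k_1k_2\log(2+\|S^*\|_{a^*b^*}^2). \tag{6}$$

## 4 Asymptotic results

Let $N=p_1p_2$, $p_\wedge=\min(p_1,p_2)$, $p_\vee=\max(p_1,p_2)$ and $\ell=\log(TN)$. We write $x\lesssim y$ if $x\le\ell^{C_0}y$ with probability tending to one, where $C_0$ depends only on the constants in the assumptions. We write $x\asymp y$ if this holds in both directions. All bounds are uniform over their indices and over all QML estimators.

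**Assumption 1 (Dimensions).** The numbers $k_1,k_2$ are fixed, and $\min(p_1,p_2,T)$ grows faster than every power of $\ell$.

**Assumption 2 (Common component).** The loadings are deterministic, $\|r_i\|,\|c_j\|\le\kappa$, and $\sum_t\|F_t\|^2\lesssim T^2$.

**Assumption 3 (Idiosyncratic component).** The array $(\xi_{tij})$ is centred Gaussian and independent of the factors. Its $TN\times TN$ covariance matrix has eigenvalues in $[1/\kappa,\kappa]$. For a deterministic set $\mathcal U$,

$$e_{tij}=\sum_{s\le t}\xi_{sij}\ \text{ if }(i,j)\in\mathcal U,\qquad e_{tij}=\xi_{tij}\ \text{ otherwise}.$$

Assumption 1 permits any polynomial relation among $p_1$, $p_2$ and $T$. Assumption 3 permits heteroskedasticity and weak dependence over time, rows and columns. The true factors need not follow the fitted autoregression.

Each result uses some of the following conditions. A superscript $(1)$ selects a fixed, nonempty set of factor rows or factor columns, namely those of the trending block.

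- **(T)** $\sum_t(u'F_tv)^2\gtrsim T^2\|u^{(1)}\|^2\|v^{(1)}\|^2$ for all $u,v$.
- **(L)** $\|r_i^{(1)}\|\gtrsim1$ and $\|c_j^{(1)}\|\gtrsim1$ for all $i,j$.
- **(G)** $\sum_{i\in\mathcal I}r_ir_i'\gtrsim p_1\mathbb I$ whenever $|\mathcal I|\gtrsim p_1$, and likewise for $C$. The logarithmic exponent in the conclusion may depend on the one in the premise.

Condition (T) describes BT's setting, with a block of trends that are not cointegrated and possibly some stationary cycles. Condition (L) says that every row and column loads on a trend. Condition (G) is a general position requirement. It holds with probability tending to one for bounded i.i.d. loadings with a bounded density.

**Proposition 1.** *Let Assumptions 1–3 and (T) hold, with $\mathcal U$ arbitrary.*

*(a) Under (L), there are matrices $\widehat J_1,\widehat J_2$ such that*

$$\frac{\|\widehat R\widehat J_1-R^{(1)}\|_F^2}{p_1}+\frac{\|\widehat C\widehat J_2-C^{(1)}\|_F^2}{p_2}\lesssim\frac1{p_\wedge}.$$

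*(b) Under (G) instead of (L), the same bound holds after deleting a vanishing share of the rows of each loading matrix.*

Spurious regression thus slows the estimation of the trend loadings but does not prevent it. This remains true when every idiosyncratic component is a random walk.

A calculation shows why we ask for more than pervasive loadings. For four equal blocks with residual variances $v_{gh}$, the minimum of $Q/N$ over the weights is

$$1+\log\frac{\sqrt{v_{11}v_{22}}+\sqrt{v_{12}v_{21}}}2.$$

Take $v_{11}=v_{22}=T$ and $v_{21}=1$. Ignoring a trend that loads only on the upper right block raises $v_{12}$ from $1$ to $T$, but changes this minimum by only $O(T^{-1/2})$. Conditions (L) and (G) exclude such loadings.

**Proposition 2.** *Let Assumptions 1–3 and (G) hold. Let $\mathcal U$ be any pattern with $\alpha\le1-c$ for a constant $c>0$. Then there are matrices $\widehat J_1,\widehat J_2$ such that*

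$$\frac1T\sum_t\|\widehat J_1\widehat F_t\widehat J_2'-F_t\|_F^2\lesssim\frac1{p_\wedge}.$$

This is an absolute error, although the trends are of order $\sqrt T$. By comparison, suppose that $\mathcal U$ contains a fixed share of the cells. Any fixed average of the data with weights of order $1/N$ then has an idiosyncratic part with mean square of order $T/N$. Proposition 2 applies when $T$ is any power of $N$.

## 5 The case of regular patterns

Given a cover, put $n_{ij}=1\{i\in I\}+1\{j\in J\}$. Call a cell *tight* if $n_{ij}=1\{(i,j)\in\mathcal U\}$.

We say that $\mathcal U$ is *regular*, with cover $(I,J)$, if there is a matrix $\omega$ with three properties:

1. It has entries in $[0,\kappa]$ and vanishes outside the tight cells.
2. Each of its rows and columns has mean one.
3. $\sum_{i,j}|u_i+v_j|^m\le\kappa\sum_{i,j}\omega_{ij}|u_i+v_j|^m$ for all $u,v$ and $m=1,2$.

The first two properties certify that the cover is minimal. Indeed, the share of any cover is at least $N^{-1}\sum_{\mathcal U}\omega_{ij}$, and $(I,J)$ attains this value. The third property rules out near ties between covers.

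Regularity is generic for block patterns. Divide the rows and the columns into finitely many groups whose shares converge to positive limits, and let $\mathcal U$ be a fixed union of blocks. Lemma 4 shows that $\mathcal U$ is regular provided that no proper nonempty union of row groups has the same limiting share as a union of column groups. The empty pattern is also regular.

Let $\lambda$ be the smallest of the eigenvalues of $\sum_tF_tF_t'$ and $\sum_tF_t'F_t$. A subscript $I$ or $J$ on a matrix selects the corresponding rows.

**Proposition 3.** *Let Assumptions 1–3 hold and let $\mathcal U$ be regular with cover $(I,J)$.*

*(a) The common scale of $\widehat H$ and $\widehat K$ can be split so that, for all $i,j$,*

$$[\widehat H]_{ii}\gtrsim T^{1\{i\in I\}},\qquad [\widehat K]_{jj}\gtrsim T^{1\{j\in J\}}.$$

*For each fixed $\delta>0$, the reverse inequalities hold outside a share $\delta$ of the rows and of the columns.*

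*(b) If also (G) holds, $\alpha\le1-c$ and $\lambda\gtrsim T$, then there are $\widehat J_1,\widehat J_2$ such that*

$$\frac1T\sum_t\|\widehat J_1\widehat F_t\widehat J_2'-F_t\|_F^2\lesssim\frac1{p_1p_2}+\frac1{Tp_\wedge}+\frac{T}{\lambda p_\wedge^2}.$$

*(c) If moreover $\lambda\gtrsim T^2$, then there is $\widehat J$ such that*

$$\frac{\|(\widehat R\widehat J-R)_{I^c}\|_F^2}{p_1}\lesssim\frac1{T^2p_\wedge},\qquad \frac{\|(\widehat R\widehat J-R)_I\|_F^2}{p_1}\lesssim\frac1{p_\wedge},$$

*and likewise for $C$.*

Part (a) says that the quasi-likelihood solves the covering problem (2). For example, if $\mathcal U$ is a rectangle, it discounts either the rows or the columns of the rectangle, whichever form the smaller share.

In (b), the last term is absorbed by the others if $p_1\asymp p_2$ or $\lambda\gtrsim T^2$. BT conjecture the rate $\min(\sqrt{Tp_1},\sqrt{Tp_2},T^{3/2},\sqrt{p_1p_2})$ for the smoother when $\mathcal U$ is empty. In these two cases, part (b) establishes that rate for the QML estimator, on average over time and up to logarithms. It also shows that the rate survives unit roots in most cells. Part (c) does the same for BT's loading rate, outside the cover.

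## 6 The case of unit roots that cannot be covered

When $\alpha=1$, no cover is cheaper than taking all the rows. Proposition 3(a) then gives every cell a fitted variance of order at least $T$, including the stationary cells. The next result determines the cost.

As in BT, let $\mathcal D$ be the spectral distance between the orthogonal projections on two column spaces.

**Proposition 4.** *Let Assumptions 1–3 and (L) hold, with $k_1=k_2=1$ and $T\ge p_\vee$. Let $F_t$ be a standard Gaussian random walk started at zero, and let $\mathcal U$ be regular with $\alpha=1$. Then*

$$\frac{T}{p_\vee^2}\lesssim\min_{\tau\in\mathbb R}\frac1T\sum_t(\tau\widehat F_t-F_t)^2\lesssim\frac{T}{p_\wedge^2},$$

$$\mathcal D(R,\widehat R)^2+\mathcal D(C,\widehat C)^2\asymp\frac1{p_\wedge}.$$

Consider this model with a generic block pattern and $p_1\asymp p_2\asymp p$. The factor error is $\lesssim1/p^2$ if $\alpha<1$, and it is $\asymp T/p^2$ otherwise. If the stationary cells form a rectangle with shares $\mu$ and $\nu$, then $\alpha=\min(1,2-\mu-\nu)$, which gives the example in the introduction.

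A thin band of blocks containing the diagonal also has $\alpha=1$. An arbitrarily small fixed share of unit roots can therefore make the smoother diverge.

## 7 Conclusions

In a DMFM, estimation in levels recovers the trend loadings whatever the pattern of idiosyncratic unit roots. For generic block patterns in long panels, it recovers the trends themselves when the unit roots admit a cover with total share below one, and it can fail badly otherwise. The failure comes from the product form of the working variances.

The results have limits. They assume Gaussian idiosyncratic innovations, they do not optimize logarithmic factors, and they leave open irregular patterns with $\alpha$ at or near one. They concern the maximizer of the quasi-likelihood. We do not prove that the EM algorithm reaches it from a given starting point.

## Appendix A. Notation and standard tools

The constants $c_0$ and $C_0$ may change from line to line. Put $\sigma_{ij}^2=T$ on $\mathcal U$ and $\sigma_{ij}^2=1$ elsewhere. Write $E_t=E_t^0+E_t^1$, where $E_t^1$ retains the cells in $\mathcal U$. The symbol $u'Ev$ denotes the path $(u'E_tv)_t\in\mathbb R^T$.

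Let $L$ be the $T\times T$ lower triangular matrix of ones. The $m$th largest eigenvalue of $LL'$ is $\{2\sin((2m-1)\pi/(4T+2))\}^{-2}$, which lies between $c_0T^2/m^2$ and $C_0T^2/m^2$.

Let $g\sim\mathcal N(0,\Gamma)$ and let $q\ge1$ be an integer. Each of the following holds with probability at least $1-2e^{-q}$.

- **(A1)** $\|g\|^2\le C_0(\mathrm{tr}\,\Gamma+q\|\Gamma\|)$.
- **(A2)** $|g'Bg-\mathbb E\,g'Bg|\le C_0\|\Gamma\|(\sqrt q\|B\|_F+q\|B\|)$ for a fixed matrix $B$.
- **(A3)** $\|g\|^2\ge e^{-3}qx$, if $\Gamma$ has $q$ eigenvalues of size at least $x$.

The first two follow from the Hanson–Wright inequality (Rudelson and Vershynin, 2013). For the third, project on the $q$ eigenvectors and multiply the maximum of the density by the volume of the ball. Under Assumption 3, the covariance of any linear function of $\xi$ is within a factor $\kappa$ of its value for independent standard normal entries.

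To make these bounds uniform, we *round* coordinates bounded by $e^{\ell^2}$ towards zero, to the grid $e^{-\ell^3}\mathbb Z$. Among vectors of length at most $N$ with at most $n$ nonzero coordinates, there are at most $\exp(C_0n\ell^3)$ rounded values. A union bound therefore works with $q$ of order $n\ell^3$. In every use below, the rounding error is smaller than any power of $1/(TN)$.

## Appendix B. Asymptotic results

### B.1 Proof of main results

The lemmata are proved in Section B.2, without using the propositions. A cell is called *ordinary* if $\widehat V_{ij}\ge v_0\sigma_{ij}^2$, where $v_0\gtrsim1$ is given by Lemma 1(ii). Otherwise it is *exceptional*. There are at most $d=2k_1k_2$ exceptional cells, and $I_0$ denotes the set of their rows. Lemma 3 states that

$$\sum_{i\notin I_0}\sum_ja_ib_jD_{ij}\lesssim p_\vee. \tag{7}$$

**Proof of Proposition 1.** By symmetry it suffices to treat $R$.

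(a) Let $\beta=\sum_jb_j$. Assumption 2 and Lemma 1(i) give $V_{ij}\lesssim T$ and $V_{ij}(0)\lesssim T$. By (5) and $D_{ij}\le2\widehat V_{ij}+2V_{ij}$, every row satisfies

$$p_2/a_i\lesssim T\beta,\qquad \sum_jb_jD_{ij}\lesssim T\beta. \tag{8}$$

Let $G$ be the $k_1\times Tp_2$ matrix with blocks $T^{-1/2}F_tC'\widehat K^{-1/2}$. Define $\widehat G$ in the same way from $\widehat F_t$ and $\widehat C$. Conditions (T) and (L) imply $\|u'G\|^2\gtrsim T\beta\|u^{(1)}\|^2$ for all $u$.

Put $W=\widehat GG^+$, where $G^+$ is the pseudoinverse. Projecting on the row space of $G$ gives

$$\sum_jb_jD_{ij}=\|\widehat r_i'\widehat G-r_i'G\|^2\ge\|(\widehat r_i'W-r_i')G\|^2\gtrsim T\beta\,\|(W'\widehat r_i-r_i)^{(1)}\|^2. \tag{9}$$

By (7), (9) and the first part of (8), the squared errors of the rows outside $I_0$ sum to $\lesssim p_\vee/p_2$. By the second part of (8), each row in $I_0$ contributes $\lesssim1$. Divide by $p_1$ and use $p_\vee/N=1/p_\wedge$.

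(b) By (G), all but a share $1/\ell$ of the columns have $\|c_j^{(1)}\|\gtrsim1$. Call these columns strong, and now let $\beta$ be the sum of their weights. Then (9) still holds.

By (4), the other columns contribute at most $N/\ell$ to $\sum a_ib_j(\widehat V_{ij}+\pi_{ij})$. Use $\widehat V_{ij}\le2V_{ij}+2D_{ij}$, (4), (7) and Markov's inequality. Outside $I_0$ and a further share $O(1/\ell)$ of the rows, we obtain

$$2\sum_{j\text{ strong}}a_ib_jV_{ij}\ge p_2/2.$$

These rows satisfy $p_2/a_i\lesssim T\beta$, and we sum (9) over them as before. ∎

**Proof of Proposition 2.** Take a minimal cover, and put $I'=(I\cup I_0)^c$ and $J'=J^c$. By (4),

$$\sum_{I'\times J'}a_ib_j(\widehat V_{ij}+\pi_{ij})\ge(1-\alpha)N-dp_2.$$

On this rectangle $V_{ij}\lesssim1$. By (4) and (7), the left side is therefore $\lesssim(\sum_{I'}a_i)(\sum_{J'}b_j)+p_\vee$. Split the scale so that $\sum_{J'}b_j=p_2$. Assumption 1 then gives $\sum_{I'}a_i\gtrsim p_1$.

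All cells of the rectangle are ordinary, so (4) also gives $a_i\lesssim1$ on $I'$ and $b_j\lesssim1$ on $J'$. Hence there are sets $I''\subseteq I'$ and $J''\subseteq J'$, with $|I''|\gtrsim p_1$ and $|J''|\gtrsim p_2$, on which $a_i\gtrsim1$ and $b_j\gtrsim1$. By (7),

$$\sum_{I''\times J''}D_{ij}\lesssim p_\vee.$$

By (G), $R_{I''}$ and $C_{J''}$ have left inverses with squared norms $\lesssim1/p_1$ and $\lesssim1/p_2$. Apply these to the two sides of the $I''\times J''$ block of $\widehat S_t-S_t$. The result has the form $\widehat J_1\widehat F_t\widehat J_2'-F_t$, and its mean square is $\lesssim p_\vee/N$. ∎

**Proof of Proposition 3.**

(a) Put $\tilde a_i=a_iT^{1\{i\in I\}}$, $\tilde b_j=b_jT^{1\{j\in J\}}$ and $z_{ij}=\log(\tilde a_i\tilde b_j)$. Apply (6) with $S^*=S$ and $a_i^*b_j^*=T^{-n_{ij}}/\ell$. Since $V_{ij}\le C_0\ell T^{n_{ij}}$, we obtain

$$\sum\omega_{ij}z_{ij}=\sum z_{ij}\ge-C_0N\log\ell.$$

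On ordinary tight cells, $e^{z_{ij}}\le a_ib_j\widehat V_{ij}/v_0$. By (4) and Jensen's inequality, their contribution to $\sum\omega_{ij}\max(z_{ij},0)$ is at most $N\log(1+\kappa/v_0)$. Exceptional cells contribute $O(\ell)$, by Lemma 2. Thus $\sum\omega_{ij}|z_{ij}|\le C_0N\log\ell$, and regularity gives

$$\sum|z_{ij}|\le C_0N\log\ell.$$

Split the scale so that $\sum_j\log\tilde b_j=0$. The averages of $|\log\tilde a_i|$ and $|\log\tilde b_j|$ are then $O(\log\ell)$. By Markov's inequality, $\tilde a_i\asymp1$ and $\tilde b_j\asymp1$ outside a share $\delta$ of the indices.

Each row has at least $p_2/\kappa$ tight cells, because $\omega_{ij}\le\kappa$. Taking $\delta=1/(4\kappa)$, at least half that number are ordinary and have $\tilde b_j\gtrsim1$. Then (4) gives $\tilde a_i\lesssim1$ for every $i$. The argument for columns is the same.

(b) Use the scale in (a). Since $a_ib_j\sigma_{ij}^2\lesssim1$ in every cell, Lemma 3 gives $\|\widehat S-S\|_{ab}^2\lesssim p_\vee$.

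Put $\tilde R=\widehat H^{-1/2}R$ and $\tilde C=\widehat K^{-1/2}C$. All rows have $a_i\lesssim1$, and a share at least $c/2$ have $a_i\gtrsim1$. Hence (G) gives $\tilde R'\tilde R\asymp p_1\mathbb I$. Similarly, $\tilde C'\tilde C\asymp p_2\mathbb I$.

Let $U_1$ and $U_2$ have $k_1$ and $k_2$ orthonormal columns, with spans containing those of $\widehat H^{-1/2}\widehat R$ and $\widehat K^{-1/2}\widehat C$. Then

$$\lambda N\,\mathcal D(U_1,\tilde R)^2\lesssim\sum_t\|(\mathbb I-U_1U_1')\tilde RF_t\tilde C'\|_F^2\lesssim Tp_\vee.$$

Thus $\mathcal D(U_1,\tilde R)^2\lesssim\epsilon:=T/(\lambda p_\wedge)$, and likewise for $U_2$.

This has two consequences. First, $W_1=U_1'\tilde R$ and $W_2=U_2'\tilde C$ have singular values $\asymp\sqrt{p_1}$ and $\asymp\sqrt{p_2}$. Second, since $\|\tilde R_I\|^2\lesssim p_1/T$ and $\|\tilde C_J\|^2\lesssim p_2/T$, the blocks $(U_1)_I$ and $(U_2)_J$ have squared norms $\lesssim1/T+\epsilon$. Using (a) once more,

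$$\|(\widehat H^{-1/2}U_1)_I\|^2+\|(\widehat K^{-1/2}U_2)_J\|^2\lesssim T^{-2}+\epsilon/T. \tag{10}$$

Define $\mathcal P(X)=U_1'\widehat H^{-1/2}X\widehat K^{-1/2}U_2$. Apply (6) with the estimated weights and $S_t^*=\widehat H^{1/2}U_1\mathcal P(Y_t)U_2'\widehat K^{1/2}$. Pythagoras' theorem gives

$$\sum_t\|\mathcal P(\widehat S_t)-\mathcal P(Y_t)\|_F^2\lesssim T. \tag{11}$$

Now $\mathcal P(Y_t)=W_1F_tW_2'+\mathcal P(E_t^0)+\mathcal P(E_t^1)$. Each nonzero entry of $E_t^1$ lies in a row of $I$, or in a row of $I^c$ and a column of $J$. Splitting $E^1_t$ accordingly, Lemma 1(iv) and (10) give

$$\sum_t\|\mathcal P(E_t^0)\|_F^2\lesssim T+p_\vee,\qquad \sum_t\|\mathcal P(E_t^1)\|_F^2\lesssim p_\vee+Tp_\vee\epsilon.$$

The matrix $\bar F_t=W_1^{-1}\mathcal P(\widehat S_t)(W_2')^{-1}$ has the form $\widehat J_1\widehat F_t\widehat J_2'$. It satisfies

$$\sum_t\|\bar F_t-F_t\|_F^2\lesssim\frac{T+p_\vee+Tp_\vee\epsilon}{N},$$

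which proves (b).

(c) Put $B=\widehat K^{-1/2}U_2W_2$. Then $C'B=W_2'W_2\asymp p_2\mathbb I$ and $\|B\|^2\lesssim p_2$. Since now $\epsilon\lesssim1/T$, (10) gives $\|B_J\|^2\lesssim p_2/T^2$.

Multiply the matrix in (5) on the right by $\widehat R'\widehat H^{-1/2}U_1(W_1')^{-1}$. This shows that the columns of $\sum_tY_tB\bar F_t'$ lie in the span of $\widehat R$. By (b) and $\lambda\gtrsim T^2$, the matrix $Z=\sum_tF_tC'B\bar F_t'$ has singular values $\gtrsim p_2T^2$. Hence, for some $\widehat J$,

$$\widehat R\widehat J-R=\Big(\sum_tE_tB\bar F_t'\Big)Z^{-1}.$$

By Lemma 1(iv) and $\sum_t\|\bar F_t-F_t\|_F^2\lesssim T$,

$$\Big\|\sum_tE_t^0B\bar F_t'\Big\|_F^2\lesssim p_2\{p_\vee T^2+(T+p_\vee)T\}\lesssim p_2p_\vee T^2.$$

On the rows $I^c$, the matrix $E_t^1B$ involves only $B_J$. Its contribution to the squared norm is $\lesssim p_\vee T^2\cdot T^2\|B_J\|^2\lesssim p_2p_\vee T^2$. On the rows $I$, the contribution is $\lesssim p_2p_\vee T^4$. Dividing by $p_1(p_2T^2)^2$ gives the two bounds. ∎

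**Proof of Proposition 4.** Write $r,c$ for the loading vectors and $f$ for the factor path, and put $\rho=p_\vee/p_\wedge$. Both $(I,J)$ and the cover by all rows are minimal, so their arrays $n_{ij}$ agree on the support of $\omega$. The third regularity property then gives $n_{ij}=1$ everywhere. We may thus take $I$ to be all rows and $J$ empty. Each row and each column has a share at least $1/\kappa$ of its cells in $\mathcal U$.

*Step 1: the weights are close to deterministic ones.* Proposition 3(a), together with (8) and its column version, gives $Ta_i\asymp1$ and $b_j\asymp1$ for all $i,j$. The logarithms of these numbers lie in a deterministic box with sides of length $O(\log\ell)$.

Let $(a^\circ,b^\circ)$ minimize $\bar Q(\cdot)=\mathbb E\,Q(S;\cdot)$ over this box. Put $x_{ij}=\log(a_ib_j)-\log(a_i^\circ b_j^\circ)$. The function $\bar Q$ is convex in the log-weights, and $\mathbb EV_{ij}\ge T/(2\kappa)$ on $\mathcal U$. Taylor's theorem and regularity therefore give

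$$\bar Q(a,b)-\bar Q(a^\circ,b^\circ)\gtrsim\sum_{\mathcal U}x_{ij}^2\gtrsim\|x\|_F^2.$$

Each $V_{ij}/T$ is a quadratic form in the innovations of one cell, with a positive semidefinite matrix of trace at most one. By (A2), with the weights rounded,

$$\Big|\sum(a_ib_j-a_i^\circ b_j^\circ)(V_{ij}-\mathbb EV_{ij})\Big|\lesssim\sqrt{p_\vee}\|x\|_F+p_\vee.$$

Lemma 3 and (6) give $Q(S;a,b)-Q(S;a^\circ,b^\circ)\lesssim p_\vee$. Together, these three bounds yield $\|x\|_F^2\lesssim p_\vee$.

Split the scale so that $\sum_j\log(b_j/b_j^\circ)=0$. The mean squares of $T(a_i-a_i^\circ)$ and of $b_j-b_j^\circ$ are then $\lesssim1/p_\wedge$. Rescale $\widehat r$ and $\widehat c$ as in Proposition 1(a), and rescale $\widehat f$ so that $\widehat S$ is unchanged. Put

$$u_i=Ta_i\widehat r_i/\sqrt{p_1},\qquad v_j=b_j\widehat c_j/\sqrt{p_2}.$$

Define the deterministic vectors $u^\circ,v^\circ$ in the same way from $a^\circ,b^\circ,r,c$. Then

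$$\|u-u^\circ\|^2+\|v-v^\circ\|^2\lesssim1/p_\wedge,\qquad (u_i^\circ)^2\asymp1/p_1,\qquad (v_j^\circ)^2\asymp1/p_2. \tag{12}$$

*Step 2: the upper bound.* Decompose

$$g:=u'Yv=\gamma f+n^\circ+w,$$

where $\gamma=(u'r)(v'c)\asymp\sqrt N$, $n^\circ=u^{\circ\prime}Ev^\circ$ and $w=(u-u^\circ)'Ev+u^{\circ\prime}E(v-v^\circ)$. By (A1), (12) and Lemma 1(iv), $\|n^\circ\|^2\lesssim T^2$ and $\|w\|^2\lesssim\rho T^2$.

By (3), the smoother is $\widehat f=\mathcal Kg/\{(u'\widehat r)(v'\widehat c)\}$. Here $\mathcal K=m\Omega(\mathbb I+m\Omega)^{-1}$ for a scalar $m>0$, so $\|\mathcal K\|\le1$.

The derivation of (11) does not use $\alpha<1$. In the present notation, $\mathcal P(Y)$ and $\mathcal P(\widehat S)$ equal $g$ and $\mathcal Kg$ multiplied by the same scalar, of size $\asymp T^{-1/2}$. Hence $\|\mathcal Kg-g\|^2\lesssim T^2$. For $\bar f=\mathcal Kg/\gamma$, we conclude that

$$\|\bar f-f\|^2\lesssim\rho T^2/N=T^2/p_\wedge^2. \tag{13}$$

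*Step 3: the lower bound.* Since $\|f\|\asymp T$, (13) shows that the scalar $\tau$ minimizing $\|\tau\mathcal Kg-f\|$ satisfies $|\tau|\lesssim N^{-1/2}$.

The entries of $\mathcal K$ are rational functions of the three scalars $(\Phi,\Sigma,m)$. They have degree $O(T^2)$ and a common positive denominator. A family of $n$ real polynomials of degree at most $D$ in three variables has at most $(C_0nD)^3$ sign patterns (Warren, 1968; Pollack and Roy, 1993). Comparing every entry with every grid point in $[-1,1]$ shows that $\mathcal K$ has at most $\exp(C_0\ell^3)$ rounded values.

Round $\tau$ and $\gamma$ as well. The pair $(\mathcal A,\gamma)$, with $\mathcal A=\tau\mathcal K$, may then be taken from a deterministic list of size $\exp(C_0\ell^3)$, on which $\|\mathcal A\|^2\lesssim1/N$ and $\gamma^2\lesssim N$.

Fix a pair from this list. By (12), $\mathrm{Cov}(n^\circ)\gtrsim LL'$. The centred Gaussian vector $h=\mathcal A(\gamma f+n^\circ)-f$ therefore satisfies

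$$\mathrm{Cov}(h)\succeq\mathrm{Cov}(f\mid\gamma f+n^\circ)=\{(LL')^{-1}+\gamma^2\mathrm{Cov}(n^\circ)^{-1}\}^{-1}\gtrsim LL'/N.$$

Take $q=\lceil\rho\ell^{C_1}\rceil$ with $C_1\ge4$. Eventually $2q\le p_\vee\le T$. Let $\Pi_q$ be as in Lemma 1(iv), and let $\mathcal V$ be the range of $\mathcal A(\mathbb I-\Pi_q)$, which has dimension at most $q$.

By eigenvalue interlacing, the projection of $h$ on $\mathcal V^\perp$ has a covariance with $q$ eigenvalues $\gtrsim T^2/(Nq^2)$. By (A3) and a union bound over the list,

$$\mathrm{dist}(h,\mathcal V)^2\gtrsim\frac{T^2}{Nq}.$$

On the other hand, (12) and Lemma 1(iv) give

$$\|\mathcal A\Pi_qw\|^2\lesssim\frac{\rho T^2}{Nq^2}.$$

The logarithmic exponents in these two bounds do not depend on $C_1$. For $C_1$ large, the second quantity is thus negligible relative to the first. Since $\mathcal Ag-f\in h+\mathcal A\Pi_qw+\mathcal V$, we obtain

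$$\|\tau\mathcal Kg-f\|^2\gtrsim\frac{T^2}{N\rho}=\frac{T^2}{p_\vee^2}.$$

*Step 4: the loadings.* The upper bound follows from Proposition 1(a). For the lower bound, assume by symmetry that $p_1=p_\vee$. By (5), the vector

$$y=\sum_t\bar f_tY_tv=(c'v)(f'\bar f)\,r+\sum_t\bar f_tE_tv$$

is a multiple of $\widehat r$. By Lemma 1(iv), $\|y\|^2\lesssim NT^4$.

The covariance of $L'f$ has an eigenvalue of order $T^4$, so $\|L'f\|^2\gtrsim T^4$. Conditionally on $f$, the vector $\sum_tf_tE_tv^\circ$ is therefore Gaussian with covariance $\gtrsim T^4\mathbb I$. By (A3), its component orthogonal to $r$ has squared norm $\gtrsim p_1T^4$.

Replacing $(f,v^\circ)$ by $(\bar f,v)$ changes this vector by one of squared norm $\lesssim p_1T^4/p_\wedge$, by (12), (13) and Lemma 1(iv). Hence

$$\mathcal D(R,\widehat R)^2\gtrsim\frac{p_1T^4}{NT^4}=\frac1{p_\wedge}.\qquad∎$$

### B.2 Auxiliary lemmata

Assumptions 1–3 are in force in Lemmata 1–3.

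**Lemma 1.** *The following hold with probability tending to one.*

*(i) $V_{ij}\le C_0\ell\sigma_{ij}^2$ for all $i,j$.*

*(ii) With $v_0=c_0/\ell^3$, every admissible $S^*$ has $V_{ij}(S^*)\ge v_0\sigma_{ij}^2$ in all but at most $d=2k_1k_2$ cells.*

*(iii) Let $0\le a_i^*,b_j^*\le e^{\ell^2}$ be any weights such that all row and column sums of $(a_i^*b_j^*\sigma_{ij}^2)$ are at most $m$, where $m\ge1$. Then, for every admissible $S^*$,*

$$\langle E,S^*-S\rangle_{a^*b^*}^2\lesssim m\|S^*-S\|_{a^*b^*}^2.$$

*(iv) Let $\Pi_q$ project on the orthogonal complement of the $q$ leading eigenvectors of $LL'$. For all unit vectors $u,v$ and all $0\le q\le\min(p_\vee,T)$,*

$$\|u'E^0v\|^2\lesssim T+p_\vee,\qquad \|\Pi_q(u'E^1v)\|^2+\|\Pi_q(u'Ev)\|^2\lesssim\frac{p_\vee T^2}{(1+q)^2}.$$

*Moreover, $\|\sum_tx_tE_t^0\|^2\lesssim p_\vee T^2$ when $(x_t)$ is the path of an entry of $F_t$.*

*Proof.* (i) Apply (A1) with $q=\lceil2\ell\rceil$ and a union bound over the cells.

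(ii) Take $d+1$ cells, indexed by $s$, and a unit vector $(x_s)$. Put $g=\sum_sx_se_s/\sigma_s\in\mathbb R^T$. At least half of $\sum x_s^2$ falls on stationary cells, or at least half falls on cells of $\mathcal U$. So $\mathrm{Cov}(g)$ dominates either $\mathbb I/(2\kappa)$ or $LL'/(2\kappa T)$.

Apply (A3), with $q=T$ in the first case and with $q$ of order $\ell^3$ in the second. Rounding and a union bound give $\|g\|^2\ge c_0T/\ell^3$ for all choices of the cells and of $x$.

The paths of the cells of $\Delta=S^*-S$ span a space of dimension at most $d$. For any $d+1$ cells, we can therefore choose a unit vector $x$ with $\sum_sx_s\Delta_s/\sigma_s=0$. By the Cauchy–Schwarz inequality,

$$\frac{c_0T}{\ell^3}\le\Big\|\sum_sx_s\frac{e_s-\Delta_s}{\sigma_s}\Big\|^2\le T\sum_s\frac{V_s(S^*)}{\sigma_s^2}.$$

This proves (ii), after dividing $c_0$ by $d+1$.

(iii) By (A1) and rounding, all vectors $x,y$ with entries bounded by $e^{\ell^2}$ and at most $n$ nonzero entries in total satisfy

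$$T^{-1}\|x'Ey\|^2\lesssim1+n\sum_{i,j}x_i^2y_j^2\sigma_{ij}^2. \tag{14}$$

We use a dyadic decomposition in the manner of Friedman, Kahn and Szemerédi (1989). Split a unit vector $u$ into pieces $u^s$, for $0\le s\le\lceil\log_2p_1\rceil$. Piece $s$ contains the entries with $2^{-s-1}<u_i^2\le2^{-s}$, and the last piece also contains all smaller entries. Each $u^s$ has at most $2^{s+1}$ nonzero entries. Split a unit vector $v$ in the same way.

If $s\ge s'$, the bound on column sums gives

$$\sum_{i,j}(u_i^s)^2(v_j^{s'})^2a_i^*b_j^*\sigma_{ij}^2\le2^{-s}m,$$

and the two pieces have at most $2^{s+2}$ nonzero entries in total. If $s<s'$, use the row sums instead.

Let $\tilde E$ have entries $\sqrt{a_i^*b_j^*}\,e_{tij}$. Applying (14) to each of the $O(\ell^2)$ pairs of pieces gives $T^{-1}\|u'\tilde Ev\|^2\lesssim m$ for all unit $u,v$.

The weighted version of $S^*-S$ has its columns and rows in subspaces of dimensions at most $2k_1$ and $2k_2$ that do not depend on $t$. Expand it in orthonormal bases of these subspaces and apply the Cauchy–Schwarz inequality.

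(iv) For fixed $u,v$, the covariance of $u'E^0v$ is at most $\kappa\mathbb I$. That of $\Pi_q(u'E^1v)$ has trace $O(T^2/(1+q))$ and norm $O(T^2/(1+q)^2)$. Given the factors, $\sum_tx_tu'E_t^0v$ has variance at most $\kappa\|x\|^2\lesssim T^2$.

Apply (A1), rounding the $p_1+p_2$ coordinates of $(u,v)$. The bound for $E$ follows because $T+p_\vee\le C_0p_\vee T^2/(1+q)^2$ in the stated range of $q$. ∎

**Lemma 2.** *With probability tending to one, a QML estimator exists, and every QML estimator has $a_ib_j\le e^{C_0\ell}$ for all $i,j$.*

*Proof.* Take any admissible $S^*$ and positive weights, and put $z_{ij}=\log(a_i^*b_j^*)$. Let $\mathcal O$ be the set of cells where the bound in Lemma 1(ii) holds.

Average the identity $z_{ij}=z_{ij'}+z_{i'j}-z_{i'j'}$ over the rows $i'$ and columns $j'$ that lie entirely in $\mathcal O$. For every cell, this gives

$$|z_{ij}|\le\frac8{p_\wedge}\sum_{\mathcal O}|z|,\qquad z_{ij}\le2\max_{\mathcal O}z+\frac4N\sum_{\mathcal O}|z|. \tag{15}$$

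In particular, $\sum_{\mathcal O^c}|z|\le\frac12\sum_{\mathcal O}|z|$ for large $p_\wedge$. Therefore

$$Q(S^*;a^*,b^*)\ge\sum_{\mathcal O}\left(v_0e^z-z-\tfrac12|z|\right)\ge\tfrac12\sum_{\mathcal O}(v_0e^z+|z|)-C_0N\ell. \tag{16}$$

By (3), (15) and (16), $\mathcal L$ is bounded below and $z$ is bounded on its sublevel sets. Fix $(\Phi,\Sigma)$ at values for which $\mathcal L$ can be brought within one of its infimum. With $z$ bounded, the determinant in (3) diverges as $\|C\otimes R\|\to\infty$. The set of Kronecker products is closed, so the minimum over $R,C,H,K$ is attained. This gives a QML estimator.

Finally, apply (6) with $S^*=S$ and $a_i^*b_j^*=1/T$. By Lemma 1(i), $Q(\widehat S;a,b)\le C_0N\ell$. Then (16) bounds both $\max_{\mathcal O}z$ and $N^{-1}\sum_{\mathcal O}|z|$ by $C_0\ell$, and (15) completes the proof. ∎

**Lemma 3.** *Inequality (7) holds. If $a_ib_j\sigma_{ij}^2\lesssim1$ in every cell, then also*

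$$\|\widehat S-S\|_{ab}^2+|Q(\widehat S;a,b)-Q(S;a,b)|\lesssim p_\vee.$$

*Proof.* Put $\Delta=\widehat S-S$. Split the scale so that $\max_jb_j=1$. Lemma 2 then gives $a_i\le e^{C_0\ell}$. Let $\bar a$ equal $a$ outside $I_0$ and zero on $I_0$.

All cells outside the rows $I_0$ are ordinary. By (4), the row and column sums of $(\bar a_ib_j\sigma_{ij}^2)$ are at most $p_\vee/v_0$. Lemma 1(iii) gives

$$|\langle E,\Delta\rangle_{\bar ab}|\lesssim\sqrt{p_\vee}\,\|\Delta\|_{\bar ab}. \tag{17}$$

Let $a^*$ equal $a$ outside $I_0$ and $ae^{-C_2\ell}$ on $I_0$. Choose the constant $C_2$ so large that $\sum_{i\in I_0,j}a_i^*b_jV_{ij}\le1$. This change raises the logarithmic part of $Q$ by at most $dp_2C_2\ell$. Applying (6) to $(S,a^*,b)$ therefore gives

$$\|E-\Delta\|_{\bar ab}^2\le\|E-\Delta\|_{ab}^2\le\|E\|_{\bar ab}^2+C_0p_\vee\ell.$$

Expanding the square and using (17) proves (7).

Under the additional condition, Lemma 1(iii) applies to $a$ itself. The same argument with $\bar a=a^*=a$ bounds both $\|\Delta\|_{ab}^2$ and $|\langle E,\Delta\rangle_{ab}|$ by $\lesssim p_\vee$. It remains to note that

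$$Q(\widehat S;a,b)-Q(S;a,b)=\|\Delta\|_{ab}^2-2\langle E,\Delta\rangle_{ab}.\qquad∎$$

**Lemma 4.** *The generic block patterns of Section 5 are regular for all large $p_1,p_2$. For these patterns, $\alpha$ is either equal to one or bounded away from one.*

*Proof.* Let $\mu_g$ and $\nu_h$ be the shares of the row and column groups. Take a cover by whole groups with minimal total share $\alpha_0$.

By the max-flow min-cut theorem, there is a nonnegative array of total mass $\alpha_0$, supported on the blocks of $\mathcal U$, whose row and column sums are at most $\mu_g$ and $\nu_h$. Add mass to obtain an array $x$ with exactly these sums. Then

$$\alpha_0=\sum_{g,h}x_{gh}n_{gh}\ge x(\mathcal U)\ge\alpha_0,$$

so $x$ is supported on tight blocks. Setting $\omega_{ij}=x_{gh}/(\mu_g\nu_h)$ on block $(g,h)$ gives the first two regularity properties.

For a set $A$ of row groups and a set $B$ of column groups,

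$$x(A\times B^c)+x(A^c\times B)\ge|\mu(A)-\nu(B)|.$$

The right side is bounded away from zero unless both sets are empty or both are full. Hence the blocks on which $x_{gh}$ exceeds a suitable constant form a connected bipartite graph on all the groups.

Let $\bar u_g$ and $\bar v_h$ be the group means of $u$ and $v$. On each block of this graph, Jensen's inequality bounds the averages of $|u_i+\bar v_h|^m$, $|\bar u_g+v_j|^m$ and $|\bar u_g+\bar v_h|^m$ by the average of $|u_i+v_j|^m$. The triangle inequality along paths of the graph, which have bounded length, gives the third property.

Finally, $\alpha=\alpha_0=\mu(A)+\nu(B)$ for the groups $A,B$ of the cover. Thus $1-\alpha=\nu(B^c)-\mu(A)$, which is either zero or bounded away from zero. ∎
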